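\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The Complexity of Optimal Pure Strategies\\ for a Search Game with Four Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A Hider picks one of $n$ boxes, and a Searcher inspects boxes until she finds him. An inspection of box $i$ lasts $t_i$ time units and succeeds with probability $q$ if he is there. The payoff is the expected duration of the search. This zero-sum game has a closed form solution in mixed strategies. Bui, Lidbetter and Lin gave conditions under which the Searcher also has an optimal pure strategy, and conditions under which she does not. We show that such conditions cannot be completed to an efficient criterion unless $\mathrm P=\mathrm{PSPACE}$. For each fixed $n\ge4$ and each fixed rational $q\in(3/4,1)$, it is PSPACE-hard to decide whether an optimal pure strategy exists, given integer search times written in binary. The problem is PSPACE-complete if $q=1-1/m$ for an integer $m\ge5$. For the same range of $n$ and $q$ we give two unconditional families of examples, with search times of $d^{O(1)}$ bits. In the first, eventually periodic optimal pure strategies exist, but all have period at least $2^d$. In the second, no pure strategy is optimal, although one misses the value by a fraction that is doubly exponentially small in $d$.
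\end{abstract}

\section{Introduction}

When a game can be solved both with and without randomization, a decision maker will usually prefer the deterministic solution, which can be written down and examined in advance. To act on this preference, she must be able to tell whether such a solution exists. In a matrix game this is easy, since each pure strategy can be compared with the value. In a search for a target that can be overlooked, a pure strategy is an infinite sequence, and the matter is less clear.

We study this question for the box search game of \citet{bram}. \citet{CLG} allowed the boxes to have different search times, and proved that the Searcher has an optimal mixture of at most $n$ search sequences; see \citet{review} for a survey. Pure strategies were considered by \citet{Ruckle}, who found an optimal one for identical boxes with detection probability $1/2$. They were studied systematically by \citet{BLL}. For a common detection probability $q$, those authors solved the game in mixed strategies. They also showed that an optimal pure strategy exists if $q\le1/n$, and that none exists if $q$ exceeds an explicit function of the search times.

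It is natural to hope that these two conditions can be sharpened until they meet. We show that there is a computational obstacle. Fix $n\ge4$ and a rational $q\in(3/4,1)$, for instance four boxes and $q=0.8$. Then it is PSPACE-hard to decide, from the binary expansions of integer search times, whether an optimal pure strategy exists. Thus, unless $\mathrm{NP}=\mathrm{PSPACE}$, neither existence nor non-existence can always be established by a short, efficiently checkable certificate. The construction also yields games that need very long periods, and games where pure strategies fail by an extremely small margin. These examples need no complexity assumption.

The closest hardness results that we know concern discounted sums with a prescribed value, a topic studied by \citet{CFW} and \citet{BHO}. \citet{HR} proved PSPACE-hardness for a two-player version played on a graph. A recent preprint \citep[Corollary 13]{affine} proves PSPACE-completeness for a one-player version without a graph, in which an integer base, the weights and the target are inputs. These results do not apply to our game. Here the discount factor is fixed, all orderings of the boxes are always available, and the weights and the target are all determined by the search times. With four boxes there are only three free parameters, and any information placed in the weights also disturbs the target.

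Section~\ref{sec:prelim} defines the game and collects the results we use. Section~\ref{sec:chain} gives a hard problem about distances between integers, and Section~\ref{sec:tests} translates it into conditions on power series. In Section~\ref{sec:main} we encode these conditions in four search times and prove our main result, Theorem~\ref{thm:main}, followed by the examples. Section~\ref{sec:two} treats two boxes for comparison, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$. The coefficient of $z^k$ in a power series $S$ is $S[k]$, and $S[k]=0$ for $k<0$. A series is \emph{binary} if all its coefficients are $0$ or $1$. Two binary series used throughout are
\[
I=\frac1{1-z},\qquad E=\frac1{1-z^2}.
\]

\subsection{The Game and its Value}

The Hider chooses a box $i\in[n]$, and the Searcher chooses an infinite sequence $\xi$ of boxes. A search of box $j$ takes time $t_j>0$. Each search of the Hider's box finds him with probability $q\in(0,1)$, independently of the others. The Searcher minimizes, and the Hider maximizes, the expected time $u(i,\xi)$ until he is found. Put
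\[
r=1-q,\qquad T=\sum_it_i,\qquad \gamma=\frac1T\sum_{i<j}t_it_j.
\]

\begin{theorem}[Theorem 5 of \citealp{BLL}]\label{thm:value}
The value of the game is $V=T/q-\gamma$, and it is optimal for the Hider to choose box $i$ with probability $t_i/T$.
\end{theorem}

A pure strategy $\xi$ is \emph{optimal} if $u(i,\xi)\le V$ for all $i$. It is then a best response to the Hider strategy above. By Blackwell's index rule \citep[see][]{Matula,BLL}, such a best response always searches a box that has so far been searched least often. It therefore consists of \emph{rounds} $0,1,2,\ldots$, each a permutation of $[n]$.

For a sequence of rounds and $i\ne j$, let $X_{ij}$ be the binary series with $X_{ij}[k]=1$ when $i$ precedes $j$ in round $k$. Define
\[
a_i=q\sum_{j\ne i}t_jX_{ij}(r).
\]

\begin{lemma}\label{lem:opt}
A sequence of rounds satisfies $u(i,\xi)-V=\gamma-a_i$. It is optimal if and only if $a_i=\gamma$ for all $i$.
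\end{lemma}
\begin{proof}
We have $u(i,\xi)=\sum_{k\ge0}qr^k\bigl((k+1)T-\sum_{j\ne i}t_jX_{ij}[k]\bigr)=T/q-a_i$. Since $X_{ij}+X_{ji}=I$, we also have $\sum_it_ia_i=T\gamma$. So all $a_i$ are at least $\gamma$ exactly when all equal $\gamma$.
\end{proof}

\subsection{Periodic Satisfiability and Generic Sets}

Let $\varphi(\mathbf x,\mathbf x')$ be a formula in conjunctive normal form on two Boolean vectors of the same length. A \emph{path} is a finite or infinite sequence $\mathbf x^0,\mathbf x^1,\ldots$ such that $\varphi(\mathbf x^k,\mathbf x^{k+1})$ holds at each step. There are finitely many vectors, so arbitrarily long paths imply an infinite one. We use the following result in the form stated by \citet{HO}.

\begin{theorem}[\citealp{Orlin}]\label{thm:orlin}
It is PSPACE-complete to decide whether $\varphi$ has an infinite path.
\end{theorem}

Call a set of integers \emph{generic} if a sum of three of its elements, with repetition allowed, determines the summands up to order. The same then holds for sums of two elements, and translates of the set are generic. These are the classical $B_3$ sets \citep[see][]{BC}. A standard example with $M$ elements, each of size $M^{O(1)}$, is $\{x+\mu x^2+\mu^2x^3:x\in[M]\}$ with $\mu=3M^2+1$. Indeed, a sum of three elements reveals the first three power sums of the corresponding values of $x$.

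\section{A Problem with Forbidden Distances}\label{sec:chain}

The constraints that we will impose on the Searcher are invariant under shifts in time. We therefore begin with a hard problem that refers only to distances.

\begin{definition}
A \emph{spacing system} is a pair $(C,F)$ of finite sets of positive integers such that $C\ne\emptyset$ and $F$ contains every positive difference of two elements of $C$. A \emph{chain} is a finite or infinite sequence $0=e_0<e_1<\cdots$ whose \emph{steps} $e_{j+1}-e_j$ lie in $C$, and in which no two terms differ by an element of $F$.
\end{definition}

The next lemma selects one literal from each clause, as in the reduction of \citet{Karp} from satisfiability to the clique problem.

\begin{lemma}\label{lem:chain}
From $\varphi$ one can construct in polynomial time a spacing system, with polynomially bounded elements, for which the following hold.
\begin{enumerate}
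\item[(i)] A path with $\ell\le\infty$ steps gives a chain with $\ell$ steps. If the path is periodic, so are the steps of the chain.
\item[(ii)] An infinite chain gives an infinite path. If its steps have eventual period $\Pi$, then there is a periodic path of period at most $\Pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\varphi$ has $W\ge3$ clauses, all non-empty. Identify the occurrences of literals in $\varphi$ with the elements of a generic set in $[A]$, where $A$ is polynomially bounded, and let $N=5A$. Write $\kappa(\alpha)$ for the number, modulo $W$, of the clause containing the occurrence $\alpha$. List the clauses of $\varphi(\mathbf x^0,\mathbf x^1),\varphi(\mathbf x^1,\mathbf x^2),\ldots$ in one row.

A triple $(\alpha,\beta,l)$ with $l\ge1$ is \emph{admissible} if $\kappa(\beta)\equiv\kappa(\alpha)+l$, and its \emph{length} is $lN+\beta-\alpha$. The length determines $l$, and it determines the whole triple if $\alpha\ne\beta$. An admissible triple is \emph{conflicting} if $\alpha$ in a clause of the row and $\beta$ in the clause $l$ places later are complementary literals. This requires $l<2W$ and $\alpha\ne\beta$.

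Let $C$ be the set of lengths of admissible triples with $l=1$. Let $F$ consist of the lengths of conflicting triples, together with all elements of $[3N+3A]$ that are not lengths of admissible triples. Positive differences of elements of $C$ are less than $2A$, so they lie in $F$.

For (i), choose a true occurrence $\alpha_j$ in clause $j$ of the row, and put $e_j=jN+\alpha_j-\alpha_0$. Every difference is the length of an admissible triple that is not conflicting, so it is not in $F$. For a periodic path the choices can be made periodically.

For (ii), write $e_{j+1}-e_j=N+\beta_j-\alpha_j$, where $(\alpha_j,\beta_j,1)$ is admissible. A sum of $l\in\{2,3\}$ consecutive steps is the length of an admissible triple, and that triple has the same $l$ because $N>4A$. Thus the corresponding sum of the terms $\beta_j-\alpha_j$ is a difference of two occurrences. By genericity, $\beta+\beta'-\alpha-\alpha'$ is such a difference only if $\{\beta,\beta'\}$ meets $\{\alpha,\alpha'\}$. Taking $l=2$ shows that each $j$ is either \emph{forward}, meaning $\beta_j=\alpha_{j+1}$, or \emph{backward}, meaning $\alpha_j=\beta_{j+1}$.

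Now take $l=3$ and let $i=\kappa(\alpha_j)$. If $j$ is forward and $j+1$ is backward, the sum is $\beta_{j+1}+\beta_{j+2}-\alpha_j-\alpha_{j+2}$, with clause numbers $i+2,i+1,i,i$. If $j$ is backward and $j+1$ is forward, it is $\beta_j+\beta_{j+2}-\alpha_{j+1}-\alpha_{j+2}$, with clause numbers $i+1,i+1,i-1,i$. Both cases are impossible since $W\ge3$.

Hence all indices are forward or all are backward. Accordingly, $e_{j+l}-e_j$ is always the length of $(\alpha_j,\alpha_{j+l},l)$, or always that of $(\beta_{j+l},\beta_j,l)$. So either the $\alpha_j$, or the $\beta_j$ read in reverse, select compatible literals from arbitrarily many consecutive clauses. Making these literals true, and all other variables false, gives arbitrarily long paths.

Finally, the steps determine the occurrences. If the steps have eventual period $\Pi$, then so do the occurrences, and $W$ divides $\Pi$. Extending the periodic part in both directions gives a path of period $\Pi/W$.
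\end{proof}

\section{Schedules and Tests}\label{sec:tests}

A round in a game with four boxes can be described in two parts. The first is the order of boxes $1,2,3$ when the round is read cyclically from box $4$. The second is the set of boxes searched before box $4$, which is a final segment of that order. In the next definition, a schedule will supply the first part and the outputs will supply the second.

\begin{definition}
A \emph{schedule} $Y$ consists of binary series $Y_{ij}$, for distinct $i,j\in[3]$, with $Y_{ij}+Y_{ji}=I$. We say that $i$ precedes $j$ at \emph{stage} $h$ if $Y_{ij}[h]=1$; this relation need not be transitive.

A \emph{test} is a triple of series $(S_1,S_2,S_3)$ such that each $(1-z^3)S_i$ is an integer polynomial and $(S_1[0],S_2[0],S_3[0])$ is a standard basis vector. Its \emph{outputs} on $Y$ are
\begin{equation}\label{eq:output}
O_i=S_i+(1-z)\sum_{j\ne i}S_jY_{ji},\qquad i\in[3].
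\end{equation}
The schedule \emph{passes} the test at stage $h$ if each $O_i[h]$ is $0$ or $1$. It \emph{passes strongly} if, in addition, precedence at stage $h$ is a linear order along which the $O_i[h]$ are non-decreasing.
\end{definition}

Note that $O_i[h]$ depends only on stages $0,\ldots,h$ of $Y$.

Fix a spacing system $(C,F)$ and put $b=16\max C+5$. We use the following list of tests.
\begin{enumerate}
\item[(a)] Two copies of each of $(I,0,0)$, $(0,I,0)$ and $(0,0,I)$.
\item[(b)] The tests $(1+z,\,z^2I,\,0)$ and $(z^2I,\,1+z,\,0)$.
\item[(c)] The tests $\bigl(\frac1{1-z^3},\frac z{1-z^3},D\bigr)$, where $D$ ranges over $0$, $z$, $z^5$ and
\[
D_f=z+z^{16f+1}\quad(f\in F),\qquad D^*=\sum_{c\in C}z^{b-16c}-z^b.
\]
\end{enumerate}
From now on, to pass means to pass every test on this list.

We record the outputs. The test (a) with $S_j=I$ has $O_j=I$ and $O_i=Y_{ji}$ for $i\ne j$. The first test (b) has
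\begin{equation}\label{eq:b}
O_1=1+z+z^2Y_{21},\qquad O_2=z^2I+(1-z^2)Y_{12},\qquad O_3=(1-z^2)Y_{13}+z^2Y_{23},
\end{equation}
and the second has the same outputs with the indices $1$ and $2$ exchanged. The tests (c) have
\begin{equation}\label{eq:c}
O_1=U_1+D\Delta_1,\qquad O_2=U_2+D\Delta_2,\qquad O_3=U_3+D,
\end{equation}
where $\Delta_i=(1-z)Y_{3i}$ has coefficients in $\{-1,0,1\}$, and
\[
U_1=\frac{I+zY_{21}}{1+z+z^2},\qquad U_2=\frac{zI+Y_{12}}{1+z+z^2},\qquad U_3=\frac{Y_{13}+zY_{23}}{1+z+z^2}.
\]
For $Y_{12}=0$, $I$ and $E$, the pair $(U_1,U_2)$ equals, respectively,
\begin{equation}\label{eq:U}
\Bigl(\frac{1+z}{1-z^3},\frac z{1-z^3}\Bigr),\qquad \Bigl(\frac1{1-z^3},\frac{1+z}{1-z^3}\Bigr),\qquad (E,E).
\end{equation}

In the intended schedule, boxes $1$ and $2$ alternate, and the moves of box $3$ mark the terms of a chain.

\begin{lemma}\label{lem:complete}
An infinite chain gives a schedule that passes strongly at all stages. This schedule is eventually periodic if the steps are periodic. A chain with $\ell\ge1$ steps gives a schedule that passes strongly at all stages below $\ell$.
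\end{lemma}
\begin{proof}
First let the chain be infinite. Let $\mathcal Q$ consist of the numbers $16e_j$ and $16e_j+b+3$. These two copies of the chain lie in the classes $0$ and $8$ modulo $16$. Hence no two elements of $\mathcal Q$ differ by $16f$ with $f\in F$. Put $Q=\sum_{x\in\mathcal Q}z^x$ and $Q'=z^{-3}(Q-1)$, and set
\[
Y_{12}=E,\qquad Y_{13}=Y_{23}=(1+z+z^2)Q'.
\]
Box $3$ is first or last at each stage, so each stage is a linear order and the tests (a) are passed strongly. By (\ref{eq:b}), the outputs of a test (b) at any stage coincide with those of a test (a).

For a test (c), we have $\Delta_1=\Delta_2=1-(1-z^3)Q'=Q-Q'$, so
\[
O_1=O_2=E+DQ-DQ',\qquad O_3=(1+z)Q'+D.
\]
We claim that $DQ$ and $DQ'$ are binary, and that
\begin{equation}\label{eq:claim}
Q'[k]+D[k]=(DQ)[k]\quad\text{whenever }D[k]\ne0.
\end{equation}

Suppose $D\ne D^*$. The two products are binary because $\mathcal Q$ avoids the differences $16f$. If $D[k]=1$, then $k+3$ is $4$, $8$ or $16f+4$, none of which is in $\mathcal Q$. So $Q'[k]=0$, while $(DQ)[k]=1$ since $0\in\mathcal Q$.

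For $D^*$ and any integer $x$,
\[
(D^*Q)[b+x]=\#\{c\in C:x+16c\in\mathcal Q\}-Q[x].
\]
The count is at most $1$, since positive differences of elements of $C$ lie in $F$. It equals $1$ when $x\in\mathcal Q$. Thus $D^*Q$ is binary, and the same argument for $\mathcal Q\setminus\{0\}$ shows that $D^*Q'$ is binary. At $k=b-16c$ we have $Q'[k]=0$ and $D^*[k]=(D^*Q)[k]=1$. At $k=b$ we have $Q'[k]=1$, $D^*[k]=-1$ and $(D^*Q)[k]=0$; this is the reason for the second copy of the chain. The claim follows.

Modulo $4$, the exponents of $Q$ are $0$, and those of $Q'$ and $D$ are $1$. We therefore have the following values.
\[
\begin{array}{c|ccc}
k\bmod4&O_1[k]=O_2[k]&O_3[k]&Y_{13}[k]\\\hline
0&1&0&0\\
1&(DQ)[k]&Q'[k]+D[k]&Q'[k]\\
2&1-(DQ')[k]&Q'[k-1]&Q'[k-1]\\
3&0&0&Q'[k-2]
\end{array}
\]
In every row $O_1[k]\in\{0,1\}$. By (\ref{eq:claim}), $O_3[k]$ equals either $O_1[k]$ or $Y_{13}[k]$. Either way the test is passed strongly.

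For a chain with $\ell$ steps use the same construction. The only change is that the last term of each copy has no successor, and this affects no stage below $16e_\ell$.
\end{proof}

For the converse we need only ordinary passing. We first show that boxes $1$ and $2$ are forced to alternate.

\begin{lemma}\label{lem:clock}
Suppose $Y$ passes at all stages below $h$. At these stages $Y_{12}$ agrees with one of $0$, $I$ and $E$. If $h\ge7$, then it agrees with $E$, and $Y_{32}[0]=1$.
\end{lemma}
\begin{proof}
For $2\le k<h$, the output $O_2$ in (\ref{eq:b}) gives $Y_{12}[k]\le Y_{12}[k-2]$, and the other test (b) gives the reverse inequality. The test (c) with $D=z$ has
\[
O_2[1]=1+Y_{12}[1]-Y_{12}[0]+Y_{32}[0],\qquad O_3[1]=1+Y_{13}[1]-Y_{13}[0]+Y_{23}[0].
\]
For $h\ge2$, the first of these gives $Y_{12}[1]\le Y_{12}[0]$. This proves the first assertion, which is trivial for $h\le1$.

Let $h\ge7$ and suppose $Y_{32}[0]=0$. Then $O_3[1]\le1$ forces $\Delta_1[1]=1$. In all three cases of (\ref{eq:U}) we have $U_1[6]=1$, so the test with $D=z^5$ has $O_1[6]=2$, a contradiction. Hence $Y_{32}[0]=1$, and $O_2[1]\le1$ forces $Y_{12}[0]=1$ and $Y_{12}[1]=0$.
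\end{proof}

\begin{lemma}\label{lem:sound}
If $Y$ passes at all stages, then there is an infinite chain. If, moreover, $Y_{32}$ has eventual period $\Pi$, then the steps of this chain have an eventual period of at most $\Pi$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:clock}, $U_2=E$, and the set $\mathcal E=\{e:\Delta_2[16e]=1\}$ contains $0$. Recall that $E$ vanishes at odd stages. In the test with $D_f$,
\[
O_2[16(e+f)+1]=\Delta_2[16(e+f)]+\Delta_2[16e]\le1,
\]
so no two elements of $\mathcal E$ differ by $f$. In the test with $D^*$,
\[
O_2[16e+b]=\sum_{c\in C}\Delta_2[16(e+c)]-\Delta_2[16e]\ge0.
\]
So for each $e\in\mathcal E$ there is $c\in C$ with $e+c\in\mathcal E$. Starting from $0$ and always taking the least such $c$ gives an infinite chain. In the periodic case, this choice eventually depends only on $e$ modulo $\Pi$.
\end{proof}

The outputs will become digits of real numbers, and a large output could be disguised by a carry. The next lemma will rule this out.

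\begin{lemma}\label{lem:tame}
If $Y$ passes at all stages below $h$, then stage $h$ of $Y$ can be chosen so that every output of every test at stage $h$ is at most $2$.
\end{lemma}
\begin{proof}
Let $Y_{12}[h]$ continue the pattern given by Lemma~\ref{lem:clock}, and set $Y_{13}[h]=0$. The bound is clear for the tests (a) and (b).

For the tests (c), we have $U_1[h],U_2[h]\le1$ by (\ref{eq:U}). The test with $D=0$ shows that $U_3$ is non-negative below stage $h$, so
\[
U_3[h]=Y_{23}[h-1]-U_3[h-1]-U_3[h-2]\le1.
\]
Hence $O_3[h]\le2$. Also $O_1[h],O_2[h]\le2$ whenever $D$ has at most one term of degree at most $h$. This leaves $D_f$ and $D^*$ with $h\ge7$, in which case $U_1$ and $U_2$ agree with $E$ up to stage $h$.

Let $i\in\{1,2\}$. The test with $D=z$ shows that
\begin{equation}\label{eq:parity}
E[h]+\Delta_i[k]\le1\quad\text{if $k\le h-2$ and $h-k$ is odd.}
\end{equation}
For $D_f$, this gives $O_i[h]=E[h]+\Delta_i[h-1-16f]+\Delta_i[h-1]\le2$. For $D^*$,
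\[
O_i[h]=E[h]+\sum_{c\in C}\Delta_i[h-b+16c]-\Delta_i[h-b].
\]
At most one term of the sum equals $1$. Indeed, two such terms with $c>c'$ would make the test with $D_{c-c'}$ fail at stage $h-b+16c+1<h$. So (\ref{eq:parity}) again gives $O_i[h]\le2$.
\end{proof}

\section{Hardness of Optimal Pure Strategies}\label{sec:main}

Throughout this section $q$ is a fixed rational number in $(3/4,1)$, so that $r<1/4$.

\subsection{Construction of the Search Times}

We interleave all the tests in the digits of three numbers. Let the tests be $S^1,\ldots,S^M$, with outputs $O^s_i$. Let $B$ be $M$ plus the sum of the absolute values of all coefficients of all the polynomials $(1-z^3)S^s_i$. By (\ref{eq:output}), the coefficients of $(1-z^3)O^s_i$ are less than $B$ in absolute value. Therefore, if $Y$ passes at all stages below $h$, then
\begin{equation}\label{eq:growth}
|S^s_i[l]|\le B(l+1)\quad\text{and}\quad|O^s_i[h+l]|\le B(l+1)\qquad(l\ge0).
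\end{equation}

Choose a generic set $P=\{p_1,\ldots,p_M\}$ in the interval $(3A,4A]$, where now $A$ is an integer with $2\le A\le M^{O(1)}$. Let $K$ be the least positive integer such that
\[
w:=r^K\le\frac{1-4r}{33B},
\]
and let $L=5AK$. Define
\[
\hat S_i(z)=\sum_{s=1}^Mz^{Kp_s}S^s_i(z^L),\qquad \hat O_i(z)=\sum_{s=1}^Mz^{Kp_s}O^s_i(z^L).
\]
Thus a stage lasts $L$ rounds, and stage $h$ of test $s$ occupies round $hL+Kp_s$. The game $G(C,F)$ has four boxes, with search times
\[
t_i=q\hat S_i(r)\quad(i\in[3]),\qquad t_4=1-t_1-t_2-t_3.
\]
These are rational numbers, computable in time polynomial in $\max(C\cup F)$.

To estimate them, let $P_i=\{p_s:S^s_i[0]=1\}$ and $H_i(z)=\sum_{p\in P_i}z^p$. The sets $P_i$ partition $P$, and each has at least two elements because of the tests (a). Since $\sum_sw^{p_s}\le2w^{3A+1}$, any numbers with $|c_{s,l}|\le B(l+1)$ satisfy
\begin{equation}\label{eq:tail}
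\Bigl|\sum_sc_{s,0}w^{p_s}\Bigr|\le w^{3A},\qquad
\Bigl|\sum_s\sum_{l\ge1}c_{s,l}w^{p_s+5Al}\Bigr|\le6Bw^{8A+1}\le w^{8A}.
\end{equation}
It follows that
\begin{equation}\label{eq:size}
w^{4A}\le H_i(w)\le w^{3A},\qquad|\hat S_i(r)-H_i(w)|\le w^{8A},\qquad\tfrac12w^{4A}\le\hat S_i(r)\le2w^{3A}.
\end{equation}
In particular, all four search times are positive.

Every schedule gives a formal solution of the equations in Lemma~\ref{lem:opt}. The calculation adapts the optimal mixed strategy of \citet{Condon}, which starts a fixed cyclic order at box $i$ with probability $t_i/T$, to a cyclic order that changes with time. For distinct $i,j\in[3]$, put $\hat Y_{ij}(z)=(1+z+\cdots+z^{L-1})Y_{ij}(z^L)$ and
\[
\tilde X_{i4}=\hat O_i,\qquad\tilde X_{4i}=I-\hat O_i,\qquad\tilde X_{ij}=\hat Y_{ij}+\hat O_i-\hat O_j.
\]

\begin{lemma}\label{lem:formal}
For every schedule and every $i\in[4]$, we have $q\sum_{j\ne i}t_j\tilde X_{ij}(r)=\gamma$.
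\end{lemma}
\begin{proof}
By (\ref{eq:output}), $\hat O_i=\hat S_i+(1-z)\sum_{j\in[3]\setminus\{i\}}\hat S_j\hat Y_{ji}$. Write $o_i=q\hat O_i(r)$ and $y_{ij}=q\hat Y_{ij}(r)=1-y_{ji}$. Evaluating at $r$ gives $\sum_{j\in[3]\setminus\{i\}}t_jy_{ij}=1-t_4-o_i$. For $i\in[3]$, the sum in the lemma is therefore
\[
t_4o_i+(1-t_4-o_i)+\sum_{j=1}^3t_j(o_i-o_j)=\sum_{j=1}^3t_j(1-o_j),
\]
which is also its value for $i=4$. Since $\tilde X_{ij}+\tilde X_{ji}=I$, the average of these four equal sums with weights $t_i$ is $\gamma$.
\end{proof}

\begin{lemma}\label{lem:build}
If $Y$ passes strongly at all stages, then $G(C,F)$ has an optimal pure strategy, which is eventually periodic if $Y$ is. If $Y$ passes strongly at all stages below $h\ge1$, then some pure strategy $\xi$ has $\max_iu(i,\xi)\le(1+r^h)V$.
\end{lemma}
\begin{proof}
Consider a round $k$ belonging to a stage that is passed strongly. List box $4$ and then the other boxes in the order of that stage. The boxes with $\hat O_i[k]=1$ form a final segment, possibly empty. Move this segment to the front. The resulting permutation has $X_{ij}[k]=\tilde X_{ij}[k]$ for all $i\ne j$.

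The first assertion now follows from Lemmas~\ref{lem:opt} and~\ref{lem:formal}. If $Y$ is eventually periodic, then the outputs are rational functions with binary coefficients, so they are eventually periodic too.

For the second assertion, use these permutations in the first $hL$ rounds and arbitrary ones afterwards. By (\ref{eq:growth}) and (\ref{eq:tail}),
\[
q\,|X_{ij}(r)-\tilde X_{ij}(r)|\le(1+4w^{3A})r^{hL}\le r^h/2.
\]
Thus $u(i,\xi)\le V+r^h/2$, and $V=1/q-\gamma>1/2$.
\end{proof}

\subsection{The Structure of Optimal Pure Strategies}

We now show that every optimal pure strategy yields a schedule that passes. We use only the equation $a_4=\gamma$. The first step turns an approximate equality of numbers into an equality of coefficients.

\begin{lemma}\label{lem:carry}
Let $Z_1,Z_2,Z_3$ be binary series and put $\Gamma(z)=\sum_iH_i(z^K)Z_i(z)$. Let $R$ be a polynomial with integer coefficients in $[-2B,4]$. If $|\Gamma(r)-R(w)|\le w^{9A+1}$, then $\Gamma(z)$ and $R(z^K)$ agree in all degrees up to $9AK$.
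\end{lemma}
\begin{proof}
The coefficients of $\Gamma$ lie between $0$ and $M$. Suppose the first disagreement is in degree $k\le9AK$. Then $\delta=r^{-k}(\Gamma(r)-R(w))$ satisfies $|\delta|\le w$.

If $\Gamma$ has the larger coefficient in degree $k$, then
\[
\delta\ge1-\frac{4r}{1-w}\ge1-4r-w>w,
\]
a contradiction.

Otherwise $R(z^K)$ has a positive coefficient in degree $k$, so $K$ divides $k$. We claim that $\Gamma[k+l]\le3$ for $0<l<K$. Suppose $Z_i[d]=1$ and $d+Kp=k+l$ with $p\in P_i$. If $P_i$ contained some $p'<p$, then $\Gamma$ would be positive in degree $d+Kp'$. That degree is less than $k$ and is not a multiple of $K$, contradicting the choice of $k$. So $p=\min P_i$, and each $i$ contributes at most once, as claimed. Hence
\[
\delta\le-1+\frac{3r}{1-r}+\frac{Mw}{1-r}+\frac{2Bw}{1-w}\le-(1-4r)+6Bw<-w,
\]
which is again a contradiction.
\end{proof}

\begin{lemma}\label{lem:decode}
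For every optimal pure strategy in $G(C,F)$, there is a schedule with $\hat O_i=X_{i4}$ for all $i\in[3]$. In particular, this schedule passes at all stages.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:opt} and~\ref{lem:formal} applied to box $4$, every schedule satisfies
\begin{equation}\label{eq:four}
\sum_{i=1}^3\hat S_i(r)\bigl(X_{i4}(r)-\hat O_i(r)\bigr)=0.
\end{equation}
Suppose $Y$ is a schedule for which each $\hat O_i$ agrees with $X_{i4}$ in all degrees below $hL$. This is vacuous for $h=0$. We will change only stage $h$ of $Y$ and obtain agreement below $(h+1)L$. The lemma then follows by induction.

The schedule passes at all stages below $h$, so we may first choose stage $h$ as in Lemma~\ref{lem:tame}. Put
\[
Z_i(z)=\sum_{k\ge0}X_{i4}[hL+k]z^k,\qquad v_i=\sum_{k\ge0}\hat O_i[hL+k]r^k,\qquad J_i(z)=\sum_sO^s_i[h]z^{p_s}.
\]
By (\ref{eq:growth}) and (\ref{eq:tail}), $|v_i-J_i(w)|\le w^{8A}$ and $|v_i|\le2w^{3A}$. By (\ref{eq:four}) and (\ref{eq:size}),
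\[
\sum_i\hat S_i(r)Z_i(r)=\sum_i\hat S_i(r)v_i\le12w^{6A},
\]
and so $\sum_iZ_i(r)\le24w^{2A}$. Let $R=\sum_iH_iJ_i$. Replacing $\hat S_i(r)$ by $H_i(w)$ and $v_i$ by $J_i(w)$ in the last equality, we obtain
\[
\Bigl|\sum_iH_i(w)Z_i(r)-R(w)\Bigr|\le24w^{10A}+9w^{11A}\le w^{9A+1}.
\]
Since $P$ is generic, each coefficient of $R$ is a sum of at most two outputs at stage $h$, and therefore lies in $[-2B,4]$. By Lemma~\ref{lem:carry}, $\sum_iH_i(z^K)Z_i(z)$ agrees with $R(z^K)$ up to degree $9AK$.

Next we locate the terms of $Z_i$. Suppose $Z_i[d]=1$ with $d<L$, and take distinct $p,p'\in P_i$. Both $d+Kp$ and $d+Kp'$ are below $9AK$, so they are exponents of $R(z^K)$. Thus
\[
d/K+p=\alpha+\beta,\qquad d/K+p'=\alpha'+\beta'
\]
for some $\alpha,\beta,\alpha',\beta'\in P$. Then $\alpha+\beta+p'=\alpha'+\beta'+p$, and genericity gives $p\in\{\alpha,\beta\}$. Hence $d/K\in P$.

The part of $Z_i$ below degree $L$ is therefore $J'_i(z^K)$, for a binary polynomial $J'_i$ with exponents in $P$. The rest of $Z_i$ contributes to $H_i(z^K)Z_i(z)$ only in degrees above $8AK$. Both $\sum_iH_iJ'_i$ and $R$ have degree at most $8A$, so they are equal. Writing $N_i=J'_i-J_i$, we have $\sum_iH_iN_i=0$.

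Let $p\in P_i$ and $p'\in P_j$. The coefficient of $z^{p+p'}$ in this sum is $N_i[p']+N_j[p]$ if $p\ne p'$, and $N_i[p]$ if $p=p'$. So $N_i$ vanishes on $P_i$. For $j\ne i$ it takes a constant value $\delta_{ji}$ on $P_j$, with $\delta_{ji}=-\delta_{ij}$.

Now add $\delta_{ji}$ to $Y_{ji}[h]$ for all $j\ne i$. If $s$ is a test (a) with $S^s_j=I$, then $J_i[p_s]=Y_{ji}[h]$, so the new value is $J'_i[p_s]\in\{0,1\}$. Hence we still have a schedule. By (\ref{eq:output}), each output $O^s_i[h]$ changes by $\sum_{j\ne i}S^s_j[0]\delta_{ji}=N_i[p_s]$, and so becomes $J'_i[p_s]$. This is the required agreement below degree $(h+1)L$.
\end{proof}

\subsection{The Main Result}

One more lemma lets us increase the number of boxes.

\begin{lemma}\label{lem:pad}
Given a game with detection probability $q>3/4$, add a box $0$ with search time $t_0=(qT-\gamma)/r$. Extend any sequence of rounds by putting box $0$ first in round $0$ and last in all later rounds.
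\begin{enumerate}
\item[(i)] The new game has a larger value. The extension leaves $u(i,\xi)-V$ unchanged for each old box, and this difference is zero for box $0$.
\item[(ii)] The optimal pure strategies of the new game are exactly the extensions of those of the old game.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\gamma<T/2$ and $q>3/4$, we have $t_0>T$. Use primes for the new game. Then
\[
\gamma'=\frac{T(\gamma+t_0)}{T+t_0}=qT=\gamma+rt_0,\qquad V'-V=\frac{t_0}q-rt_0>0.
\]
An extension has $a'_0=qT$ and $a'_i=a_i+rt_0$, so (i) follows from Lemma~\ref{lem:opt}.

For (ii), it remains to show that every optimal pure strategy of the new game is an extension. If an old box $i$ preceded box $0$ in round $0$, then $a'_i\ge qt_0>\gamma'$. So box $0$ is first in round $0$. That round alone contributes $qT=\gamma'$ to $a'_0$, so box $0$ is last in every later round.
\end{proof}

\begin{theorem}\label{thm:main}
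Fix $n\ge4$ and a rational $q\in(3/4,1)$. Consider the problem of deciding, given positive integers $t_1,\ldots,t_n$ in binary, whether the Searcher has an optimal pure strategy.
\begin{enumerate}
\item[(i)] The problem is PSPACE-hard.
\item[(ii)] If $q=1-1/m$ for an integer $m\ge5$, then it is PSPACE-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
Given $\varphi$, form $(C,F)$ by Lemma~\ref{lem:chain}, and then form $G(C,F)$. If $\varphi$ has an infinite path, then Lemmas~\ref{lem:chain}, \ref{lem:complete} and~\ref{lem:build} give an optimal pure strategy. If there is an optimal pure strategy, then Lemmas~\ref{lem:decode}, \ref{lem:sound} and~\ref{lem:chain} give an infinite path. Apply Lemma~\ref{lem:pad} $n-4$ times, and multiply the search times by a common denominator. All of this takes polynomial time, so (i) follows from Theorem~\ref{thm:orlin}.

For (ii) we use the standard argument for discounted sums in an integer base \citep[see][]{CFW,BHO}. For a permutation $\sigma$, let $\tau_i(\sigma)$ be the total search time of the boxes after $i$. Given rounds $\sigma_0,\sigma_1,\ldots$, define vectors
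\[
\rho^0=(\gamma,\ldots,\gamma),\qquad\rho^{k+1}=m\rho^k-(m-1)\tau(\sigma_k).
\]
Then $\rho^0=q\sum_{l<k}r^l\tau(\sigma_l)+r^k\rho^k$. By Lemma~\ref{lem:opt}, the sequence is optimal if and only if every $\rho^k$ lies in $[0,T]^n$. Each $T\rho^k$ is an integer vector. So we are asking for an infinite walk from $\rho^0$ in a directed graph with at most $(T^2+1)^n$ vertices. It suffices to guess a walk with that many steps, storing only the current vertex and a counter. By the theorem of \citet{Savitch}, the problem is in PSPACE.
\end{proof}

Applying the construction to a binary counter gives the examples promised in the Introduction.

\begin{corollary}\label{cor:examples}
Fix $n\ge4$ and a rational $q\in(3/4,1)$. For every $d\ge1$ there are two games, with integer search times of $d^{O(1)}$ bits, that have the following properties.
\begin{enumerate}
\item[(i)] The first has an eventually periodic optimal pure strategy, and every such strategy has a period of at least $2^d$ rounds.
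\item[(ii)] The second has no optimal pure strategy, but some pure strategy $\xi$ satisfies
\[
\max_iu(i,\xi)\le\bigl(1+r^{2^d-1}\bigr)V.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:pad} it suffices to take $n=4$. Let $\varphi$ say that $\mathbf x'\equiv\mathbf x+1\pmod{2^d}$, where the vectors are read as $d$-bit integers. This needs $O(d^2)$ clauses, since a bit changes exactly when all lower bits equal $1$. There is a periodic path, so Lemmas~\ref{lem:chain}, \ref{lem:complete} and~\ref{lem:build} give an eventually periodic optimal pure strategy.

Now suppose an optimal pure strategy has an eventual period of $\Pi$ rounds. Take the schedule from Lemma~\ref{lem:decode}, and let $s$ be a test $(0,0,I)$. Then $Y_{32}[h]=X_{24}[hL+Kp_s]$ has eventual period $\Pi$. By Lemmas~\ref{lem:sound} and~\ref{lem:chain}, there is a periodic path of period at most $\Pi$. Hence $\Pi\ge2^d$.

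For (ii), add the clause $\mathbf x\ne2^d-1$. There is now no infinite path, and so no optimal pure strategy. There is still a path with $2^d-1$ steps, and the bound follows from the finite cases of Lemmas~\ref{lem:chain}, \ref{lem:complete} and~\ref{lem:build}.
\end{proof}

When $q=1-1/m$, the graph in the proof of Theorem~\ref{thm:main} shows that if an optimal pure strategy exists, then there is one with an eventual period of at most $(T^2+1)^n$ rounds. For these $q$, part (i) is therefore best possible up to a polynomial in the exponent. In contrast, the optimal mixed strategy of \citet{BLL} uses only sequences that repeat a single round.

\section{The Case of Two Boxes}\label{sec:two}

Some lower bound on the number of boxes is needed in Theorem~\ref{thm:main}, unless $\mathrm{NP}=\mathrm{PSPACE}$.

\begin{proposition}
For $n=2$ and $q=1-1/m$ with an integer $m\ge3$, the problem of Theorem~\ref{thm:main} is in coNP.
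\end{proposition}
\begin{proof}
The condition of Lemma~\ref{lem:opt} is $qX_{12}(r)=t_1/T$, as in \citet[Section 5]{BLL}. It can be met exactly when $t_1/T$ has an expansion in base $m$ using only the digits $0$ and $m-1$. This fails exactly when the fractional part of $m^kt_1/T$ lies in $(1/m,1-1/m)$ for some $k\ge0$. These fractional parts depend only on $m^kt_1$ modulo $T$, so we may take $k<T$. Such a $k$ can be checked in polynomial time by repeated squaring.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With four boxes and a common detection probability $q$, the Searcher always has an optimal pure strategy when $q\le1/4$, by \citet[Corollary 11]{BLL}. We have shown that for each rational $q\in(3/4,1)$, deciding whether she has one is PSPACE-hard, although her optimal mixed strategy is equally simple in both ranges. The difficulty concerns exact optimality with search times of many digits. It does not rule out good approximate pure strategies. Also, for fixed $n$ and $q=1-1/m$, the graph in the proof of Theorem~\ref{thm:main} decides the question in time polynomial in $T$.

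Several cases remain open. We do not know the complexity for three boxes: our construction uses two boxes as a clock, one to carry the chain, and one to enforce the tests. Our argument says nothing about $q\le3/4$, where the proof of Lemma~\ref{lem:carry} breaks down. Finally, we give no upper bound on the complexity when $1/r$ is not an integer. In that case even the game with two boxes is a form of the target discounted-sum problem of \citet{BHO}.

\end{document}
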